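\documentclass[abstract=true]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\addtokomafont{disposition}{\rmfamily}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\clO}{\overline{\Omega}}
\DeclareMathOperator{\vol}{vol}
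\DeclareMathOperator{\dist}{dist}

\title{Continuum Limit of Typical Minimizers in Lipschitz Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz learning extends labels from a few vertices of a weighted graph by minimizing the largest weighted difference along an edge. Its minimizers are far from unique. As the graph becomes dense, $\Gamma$-convergence describes their possible cluster points, and one particular minimizer, the graph infinity harmonic function, is known to converge. Neither limit depends on the density of the data, and the method is therefore said to forget the data distribution.

In this work we determine the behaviour of almost all minimizers. For real labels on an arbitrary closed set, and under the weak scaling condition of the $\Gamma$-convergence theory, all minimizers outside a set of exponentially small relative volume converge uniformly to a single function. This function maximizes an explicit entropy, in a relative sense if the entropy is infinite. For unweighted graphs the entropy is $\int\rho\log(L-|\nabla u|)$, where $\rho$ is the data density and $L$ the optimal Lipschitz constant. We show that these limits determine $\rho$, so typical minimizers retain the whole distribution. The proof uses the Brunn--Minkowski inequality in place of a maximum principle. It also yields a unique continuum limit for vector-valued labels, in particular for exact minimizers with finitely many generic labels in a convex domain.

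\begin{center}
\textbf{Keywords}\\
Lipschitz learning, graph-based semi-supervised learning, continuum limit, random Lipschitz functions, large deviations, Brunn--Minkowski inequality\\[1ex]
\textbf{AMS Subject Classification}\\
\texttt{35R02, 49J45, 52A40, 60F10, 68T05}
\end{center}
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

In graph-based semi-supervised learning the data points are the vertices of a finite weighted graph $(V,\omega)$, and labels $g:\cO\to\R^m$ on a small subset $\cO\subset V$ have to be extended to $V$. The case $m=1$ covers regression and binary classification, and $m\geq2$ arises when there are several classes. The unlabeled points are meant to help: the extension should vary little where the data are dense and make its transitions where they are sparse. Minimizing a graph $p$-Dirichlet energy has this effect, but with few labels it degenerates unless $p$ exceeds the dimension \cite{Ala16,Slep19}. The case $p=\infty$,
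\begin{equation}\label{eq:LL}
\min_{\bu:V\to\R^m}\ \max_{x,y\in V}\ \omega(x,y)\,|\bu(x)-\bu(y)|\quad\text{subject to }\bu=g\text{ on }\cO,
\end{equation}
is called \emph{Lipschitz learning} \cite{Kyng15} and respects the labels in every dimension.

The solutions of \eqref{eq:LL} form a convex set whose dimension is usually comparable to the number of data points. For geometric graphs and $m=1$, Roith and Bungert \cite{RB} proved that the energy in \eqref{eq:LL} $\Gamma$-converges to a multiple of $\|\nabla u\|_{L^\infty}$, and that cluster points of minimizers minimize this functional. The limit problem has many solutions as well, so this does not say which function is learned. Uniqueness is commonly restored by picking the graph infinity harmonic minimizer, which converges to the absolutely minimizing Lipschitz extension \cite{LeG07,Cald19,BCR23}. In both descriptions only the support of the data distribution survives the limit. This is regarded as the main weakness of the method \cite{Ala16,Cald19}.

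The goal of this paper is to find the limit of a \emph{typical} solution of \eqref{eq:LL}, that is, of one drawn from the uniform distribution on the solution set. We prove that this distribution concentrates, at exponential speed, at one continuum function. For unweighted graphs, $m=1$ and data density $\rho$, the limit formally solves
\begin{equation}\label{eq:EL}
\max_{u=g\text{ on }\cO}\int_\Omega\log\big(L-|\nabla u|\big)\,\rho\dd x,
\qquad\text{that is,}\qquad
\operatorname{div}\Big(\frac{\rho}{L-|\nabla u|}\,\frac{\nabla u}{|\nabla u|}\Big)=0,
\end{equation}
where $L$ is the Lipschitz constant of the labels. Thus almost all solutions of \eqref{eq:LL} are governed by a density-weighted equation in divergence form, and in general the infinity harmonic solution is an exponentially rare exception.

\subsection{Assumptions and Main Results}\label{sec:main}

We adopt the setting of \cite{RB} and allow vector-valued labels. We write $|\cdot|$ for the Euclidean norm of vectors and the operator norm of matrices, and $\vol$ for Lebesgue measure. Let $\Omega\subset\R^d$ be open, bounded and connected, and let its geodesic distance $d_\Omega$ satisfy
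\begin{equation}\label{eq:domain}
\lim_{\delta\downarrow0}\ \sup\Big\{\frac{d_\Omega(x,y)}{|x-y|}:x,y\in\Omega,\ 0<|x-y|<\delta\Big\}=1 .
\end{equation}
This holds for convex and for smooth domains. It implies that $d_\Omega$ is bounded \cite[Sec.~4]{RB}, so $d_\Omega$ extends to a metric on $\clO$ which is bi-Lipschitz equivalent to the Euclidean one. A function has $\|\nabla u\|_{L^\infty}\le\lambda$ if and only if it has a representative on $\clO$ which is $\lambda$-Lipschitz for $d_\Omega$, and we always use this representative.

The kernel $\eta:[0,\infty)\to[0,\infty)$ is assumed to satisfy
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} $\eta(0)>0$ and $\eta$ is continuous at $0$,
\item\label{K2} $\eta$ is non-increasing,
\item\label{K3} $\eta$ vanishes outside some interval $[0,r_\eta]$,
\item\label{K4} $\liminf_{t\downarrow0}\,(\eta(0)-\eta(t))/t=0$.
\end{enumerate}
The first three conditions are those of \cite{RB}. The last one holds for $\eta=1_{[0,1]}$ and for truncated Gaussians. Multiplying $\eta$ by a constant does not change the minimizers, so we normalize $\sup_{t>0}t\,\eta(t)=1$.

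Let $\Omega_n\subset\clO$ consist of $n$ points, let $\cO_n\subset\Omega_n$ and the closed set $\cO\subset\clO$ be non-empty, and let $g:\clO\to\R^m$ be Lipschitz. As in \cite{RB}, the length scales $s_n\to0$ satisfy
\begin{equation}\label{eq:scaling}
r_n:=\sup_{x\in\Omega}\dist(x,\Omega_n)=o(s_n),\qquad d_H(\cO_n,\cO)=o(s_n),
\end{equation}
where $d_H$ is the Hausdorff distance. Since $\vol\Omega\le Cnr_n^d$, this implies $ns_n^d\to\infty$. Finally, let $\mu=\rho\dd x$ be a probability measure on $\Omega$ with $\rho>0$ almost everywhere. We assume that the empirical measures $\mu_n$ of $\Omega_n$ satisfy
\begin{equation}\label{eq:equi}
\sum_Q|\mu_n(Q)-\mu(Q)|\longrightarrow0\qquad\text{for every }k\in\N,
\end{equation}
where $Q$ runs through the half-open cubes of the grid $(s_n/k)\Z^d$.

\begin{remark}
The point clouds are deterministic, but i.i.d.\ samples from $\mu$ are included. For these the sum in \eqref{eq:equi} has expectation $O((ns_n^d)^{-1/2})$ by the Cauchy--Schwarz inequality, and changing one sample changes it by at most $2/n$. By McDiarmid's inequality, \eqref{eq:equi} holds almost surely if $ns_n^d\to\infty$, also after adding $o(n)$ labeled points. If $\Omega$ has Lipschitz boundary and $\inf\rho>0$, then $r_n=o(s_n)$ holds almost surely when $s_n\gg(\log n/n)^{1/d}$.
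\end{remark}

\paragraph{The discrete problem}
For $\bu:\Omega_n\to\R^m$ let $\|\bu\|_n:=\max_{\Omega_n}|\bu|$ and
\[
E_n(\bu):=\frac1{s_n}\max_{x,y\in\Omega_n}\eta\Big(\frac{|x-y|}{s_n}\Big)\,|\bu(x)-\bu(y)| .
\]
We fix levels $L_n\to L\in(0,\infty)$ for which the convex sets
\[
\cM_n:=\{\bu:\Omega_n\to\R^m\ :\ E_n(\bu)\le L_n,\ \bu=g\text{ on }\cO_n\}
\]
are non-empty. For large $n$ they are compact, and $\PP_n$ denotes the \emph{uniform distribution} on $\cM_n$, taken with respect to Lebesgue measure on its affine hull. The continuum counterparts are
\[
\cM(\lambda):=\{u\in W^{1,\infty}(\Omega;\R^m):\|\nabla u\|_{L^\infty}\le\lambda,\ u=g\text{ on }\cO\},\qquad\cM:=\cM(L).
\]
Let $L_*$ be the smallest $\lambda$ with $\cM(\lambda)\ne\emptyset$, and let $L_n^*$ be the minimum of $E_n$ under the label constraint. Let $R_nv$ be the graph function that equals $g$ on $\cO_n$ and $v$ on $\Omega_n\setminus\cO_n$, and put $L_n^+:=\sup_{v\in\cM(L_*)}E_n(R_nv)$. Both $L_n^*$ and $L_n^+$ converge to $L_*$, see Lemma~\ref{lem:graph}. The case of main interest is $L_n=L_n^*$ with non-constant labels. Then $L=L_*$ and $\cM_n$ is \emph{the set of exact minimizers} of \eqref{eq:LL}.

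\paragraph{The continuum problem}
For $P\in\R^{m\times d}$ with $|P|\le L$ we define
\begin{equation}\label{eq:K}
K(P):=\{\xi\in\R^m:\eta(|z|)\,|2\xi+Pz|\le L\text{ for all }z\in\R^d\},\qquad w(P):=\big(\vol K(P)\big)^{1/m}.
\end{equation}
One should think of $s_nK(P)$ as the range in which the values of a graph function of slope $P$ can be moved independently of each other. For $m=1$ one has $w(P)=\psi(|P|)$, where
\begin{equation}\label{eq:psi}
\psi(r):=\inf\Big\{\frac{L}{\eta(t)}-rt\ :\ t>0,\ \eta(t)>0\Big\},\qquad 0\le r\le L .
\end{equation}
In particular, $\psi(r)=L-r$ for $\eta=1_{[0,1]}$. The \emph{entropy} of $u\in\cM$ is
\[
\cH(u):=\int_\Omega\log w(\nabla u)\dd\mu\in[-\infty,\infty).
\]
For $L=L_*$ it can happen that $\cH=-\infty$ on all of $\cM$. We therefore define the limit through the first-order condition for maximality, which remains meaningful. Let
\[
\cV:=\{x\in\clO:u(x)\ne v(x)\text{ for some }u,v\in\cM\}
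\]
be the set where the extension is not determined by the constraints.

\begin{definition}[Entropic Extension]\label{def:entropic}
A function $u\in\cM$ is an \emph{entropic extension} of $g$ if
\begin{equation}\label{eq:entropic}
\int_{\cV}\frac{w(\nabla v)}{w(\nabla u)}\dd\mu\le\mu(\cV)\qquad\text{for all }v\in\cM,
\end{equation}
where $0/0:=0$ and $c/0:=\infty$ for $c>0$.
\end{definition}

Entropic extensions always exist. If $\cH\not\equiv-\infty$ on $\cM$, there is only one, and it is the unique maximizer of $\cH$, see Theorem~\ref{thm:wellposed}.

\paragraph{Main results}
The assumptions above are in force throughout the paper.

\begin{theorem}[Convergence of Typical Minimizers]\label{thm:main}
Assume one of the following:
\begin{enumerate}[label=\upshape(\alph*)]
\item\label{ca} $m=1$;
\item\label{cb} $d\ge2$, $\Omega$ is convex, $\cO_n=\cO$ is finite, $L=L_*$, and exactly one pair $\{p,q\}\subset\cO$ of distinct points satisfies $|g(p)-g(q)|=L|p-q|$;
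\item\label{cc} $\mu(\cO)=0$, some $v_0\in\cM$ satisfies $|\nabla v_0|<L$ almost everywhere, and $L_n\ge L_n^+$ for large $n$.
\end{enumerate}
Then there is a unique entropic extension $u_\rho$, and for every $\eps>0$ there is $c>0$ such that
\begin{equation}\label{eq:conc}
\PP_n\big(\{\bu\in\cM_n:\|\bu-u_\rho\|_n>\eps\}\big)\le e^{-cn}\qquad\text{for all large }n .
\end{equation}
In particular, the barycenters of the sets $\cM_n$ converge uniformly to $u_\rho$.
\end{theorem}

Cases \ref{ca} and \ref{cb} include the exact minimizers $L_n=L_n^*$. Case \ref{cb} is the generic situation in multi-class classification: for one-hot labels it asks that the closest pair of differently labeled points be unique. Case \ref{cc} treats approximate minimizers for every $m$. Its last two conditions are automatic if $L>L_*$, and in this regime we also obtain the volume of $\cM_n$ and a large deviation principle.

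\begin{theorem}[Volume Asymptotics]\label{thm:volume}
Let $L>L_*$ and $\mu(\cO)=0$, and regard $\cM_n$ as a subset of $\R^{mN_n}$, where $N_n:=\#(\Omega_n\setminus\cO_n)$. Then for all $u\in\cM$ and $\delta\in(0,\infty]$,
\[
\lim_{n\to\infty}\frac1{mn}\log\frac{\vol\{\bu\in\cM_n:\|\bu-u\|_n\le\delta\}}{s_n^{mN_n}}
=\max\{\cH(v):v\in\cM,\ \|v-u\|_{L^\infty}\le\delta\}.
\]
\end{theorem}

The last result says that typical exact minimizers lose no information about the distribution.

\begin{theorem}[Recovery of the Density]\label{thm:density}
Let $m=1$ and let $\rho_1,\rho_2$ be almost everywhere positive probability densities on $\Omega$. Suppose that $u_{\rho_1}=u_{\rho_2}$ for every finite set $\cO\subset\Omega$ and all non-constant labels on $\cO$, with $L=L_*$. Then $\rho_1=\rho_2$ almost everywhere.
\end{theorem}

\subsection{Related Work}

Our starting point is \cite{RB}, from which we take the geometric setting and the estimates recalled in Lemma~\ref{lem:graph}. Its conclusion that cluster points of minimizers lie in $\cM(L_*)$ cannot be sharpened without a selection, since every element of $\cM(L_*)$ occurs, see Remark~\ref{rem:all}. Later work concerns the infinity harmonic selection, for which rates are known under the scaling \eqref{eq:scaling} \cite{BCR23} and at the connectivity threshold \cite{BCR24}. Calder \cite{Cald19} obtained a density-dependent limit by building a density estimate into the weights. Here the weights are left unchanged. For $m\ge2$, lexicographically minimal extensions on finite graphs are unique \cite{SS12,BHNS20}, but we know of no earlier theorem that identifies a unique continuum limit for a selection of solutions of \eqref{eq:LL}. One can also view $\PP_n$ as the posterior for a flat prior on a Lipschitz ball. Large data limits for Gaussian priors were found in \cite{DSST20}.

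In statistical mechanics, uniformly random Lipschitz functions are random surfaces with the hammock potential. Variational principles for scalar random surfaces on a fixed lattice were proved in \cite{CKP01,She05}, and for general Lipschitz potentials by Lammers and Tassy \cite{LT20}. Apart from integrable models, the surface tension in these results is not explicit, and its strict convexity is derived from stochastic monotonicity. In this language Theorem~\ref{thm:volume} identifies the surface tension as $-\log\vol K(P)$, in all dimensions and codimensions. This is possible because the degree diverges, as in the Kac limit of Lebowitz and Penrose \cite{LP66}, whose coarse-graining into cells we borrow. Other polytopes with many constraints are known to have nearly the volume of an inscribed box: see \cite{KMPS} for the metric polytope and \cite{KSA24} for Lipschitz functions on Erd\H{o}s--R\'enyi graphs.

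Exact minimizers sit at the extremal slope, where the surface tension is infinite, and a comparison of total volumes need not give any information. We therefore prove Theorem~\ref{thm:main} differently. We show that a set of graph functions whose limit violates \eqref{eq:entropic} can be expanded inside $\cM_n$ by an exponentially large factor. Inequalities of the form \eqref{eq:entropic} are known as proportional fairness \cite{Kel97} and as the num\'eraire property in mathematical finance \cite{Kar10}, where they likewise replace a logarithmic objective that may be infinite.

\subsection{Outline}

Section~\ref{sec:background} collects facts on volumes and on Lipschitz functions on graphs. In Section~\ref{sec:entropic} we prove existence and uniqueness of entropic extensions. Section~\ref{sec:convergence} contains a limsup and a liminf inequality for the local range of graph functions, and the proofs of Theorems~\ref{thm:volume} and~\ref{thm:main}. In Section~\ref{sec:density} we study how the limit depends on $\rho$ and prove Theorem~\ref{thm:density}.

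\section{Mathematical Background}\label{sec:background}

Below, $C$ denotes constants independent of $n$, the index $n$ is large, and subsequences are not relabeled. Two standard facts are used repeatedly. The derivatives of two Lipschitz functions agree almost everywhere on the set where the functions agree. Integrals against $\mu$ of bounded integrands which are continuous and convex in the unknown are weakly$^*$ lower semicontinuous on bounded subsets of $L^\infty(\Omega)$.

\subsection{The Brunn--Minkowski Inequality}

For non-empty compact sets $A,B\subset\R^m$ one has
\begin{equation}\label{eq:BM}
\vol(A+B)^{1/m}\ge\vol(A)^{1/m}+\vol(B)^{1/m}.
\end{equation}
If $A$ and $B$ are convex with non-empty interior, equality forces them to be homothetic, see \cite{Gar02}. We will apply \eqref{eq:BM} at each vertex separately, by means of the next lemma.

\begin{lemma}[Expansion]\label{lem:expansion}
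Let $V$ be finite and $T:\R^m\times\R^m\to\R^m$ continuous. For $x\in V$ let $A_x,B_x\subset\R^m$ be non-empty and compact, and let $\lambda(x)\ge0$ satisfy
\begin{equation}\label{eq:expansion}
\vol T(Y\times B_x)\ge\lambda(x)^m\vol Y\qquad\text{for all compact }Y\subset A_x .
\end{equation}
Then for every compact $S\subset\prod_xA_x$,
\[
\vol\Big\{\big(T(\bu(x),\bb(x))\big)_{x\in V}:\bu\in S,\ \bb\in\prod_xB_x\Big\}\ge\vol(S)\prod_{x\in V}\lambda(x)^m .
\]
\end{lemma}

\begin{proof}
The set on the left is obtained from $S$ by transforming one coordinate at a time, and all intermediate sets are compact. When the coordinate $x$ is reached, each section in this coordinate is a compact set $Y\subset A_x$, and it is replaced by $T(Y\times B_x)$. By Fubini's theorem the volume is multiplied by at least $\lambda(x)^m$.
\end{proof}

\subsection{Lipschitz Functions on Graphs}

Put $\ell_n(x,y):=s_n/\eta(|x-y|/s_n)\in(0,\infty]$, and call a pair $x\neq y$ an edge if $\ell_n(x,y)<\infty$. Let $d_n$ be the shortest path distance for the edge lengths $\ell_n$. Then $E_n(\bu)$ is the Lipschitz constant of $\bu$ with respect to $d_n$. For $m=1$ the following is essentially contained in \cite{RB,BCR23}.

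\begin{lemma}\label{lem:graph}
\begin{enumerate}[label=\upshape(\roman*)]
\item If $t>0$ and $\eta(t)>0$, then for large $n$ any two vertices are joined by a chain of vertices with steps of Euclidean length at most $ts_n$. Moreover, $\max_{\Omega_n\times\Omega_n}|d_n-d_\Omega|\to0$.
\item If $\bu_n=g$ on $\cO_n$ and $\limsup E_n(\bu_n)\le\lambda<\infty$, then $\|\bu_n-u\|_n\to0$ along a subsequence, for some $u\in\cM(\lambda)$.
\item Every Lipschitz function $v$ satisfies $E_n(v)\le(1+o(1))\|\nabla v\|_{L^\infty}$. Furthermore, $E_n(R_nv)\le\lambda+o(1)$ uniformly in $v\in\cM(\lambda)$.
\end{enumerate}
Consequently $L_n^*\to L_*$ and $L_n^+\to L_*$.
\end{lemma}

\begin{proof}
(i) For $x,y\in\Omega_n$ take a curve in $\Omega$ of length at most $d_\Omega(x,y)+r_n$ whose ends are within $r_n$ of $x$ and $y$. Cut it into as few pieces of length at most $ts_n-2r_n$ as possible. Replace its ends by $x,y$ and the other cut points by closest vertices. This gives the chain, and it shows that $d_n\le d_\Omega/(t\eta(t))+o(1)$ uniformly. Here $t\eta(t)$ can be taken arbitrarily close to $1$. Conversely, by \ref{K3} and \eqref{eq:domain}, all edges satisfy
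\begin{equation}\label{eq:edge}
\ell_n(x,y)\ge|x-y|\ge(1-o(1))\,d_\Omega(x,y).
\end{equation}

(ii) By (i) we have $|\bu_n(x)-\bu_n(y)|\le\lambda d_\Omega(x,y)+o(1)$ uniformly, and the labels make $\bu_n$ bounded. The Arzel\`a--Ascoli argument, applied to the compositions with closest point projections, gives a uniform limit $u$ that is $\lambda$-Lipschitz for $d_\Omega$. It equals $g$ on $\cO$ because $d_H(\cO_n,\cO)\to0$.

(iii) The first claim follows from \eqref{eq:edge}. The second follows from the first, since $\|R_nv-v\|_n\le Cd_H(\cO_n,\cO)=o(s_n)$ and $\eta\le\eta(0)$.

Finally, $L_n^*\le L_n^+\le L_*+o(1)$ by (iii), and $\liminf L_n^*\ge L_*$ by (ii).
\end{proof}

\begin{remark}\label{rem:all}
For $m=1$ every $v\in\cM$ is a limit of elements of $\cM_n$. Indeed, choose $\theta_n\uparrow1$ with $E_n(\theta_nv)\le L_n$, and truncate $\theta_nv$ from below by $\max_{z\in\cO_n}(g(z)-L_nd_n(\cdot,z))$ and from above by $\min_{z\in\cO_n}(g(z)+L_nd_n(\cdot,z))$.
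\end{remark}

Next we identify the affine hull of $\cM_n$. Let $\cV_n\subset\Omega_n\setminus\cO_n$ be the set of vertices at which the elements of $\cM_n$ do not all agree.

\begin{lemma}\label{lem:hull}
Regarded as a subset of $(\R^m)^{\cV_n}$, the set $\cM_n$ has non-empty interior. Hence $\PP_n$ is normalized Lebesgue measure in these coordinates.
\end{lemma}

\begin{proof}
Call an edge taut if $|\bu(x)-\bu(y)|=L_n\ell_n(x,y)$ for all $\bu\in\cM_n$. By averaging we find $\bar\bu\in\cM_n$ for which the constraints of all other edges are strict. On a taut edge $\bu(x)-\bu(y)$ does not depend on $\bu$, because Euclidean balls are strictly convex. So either both of its ends lie in $\cV_n$ or none does. Multiplying $\bar\bu$ on $\cV_n$ by a factor slightly less than $1$ therefore gives an element of $\cM_n$ in which all constraints that involve $\cV_n$ are strict. This is an interior point.
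\end{proof}

\section{Entropic Extensions}\label{sec:entropic}

This section concerns only the continuum problem, for any $L>0$ with $L\ge L_*$.

\subsection{The Entropy Density}

By \eqref{eq:psi} the function $\psi$ is concave, non-increasing and $r_\eta$-Lipschitz. From $\sup_tt\eta(t)=1$ we get $\psi(L)=0$ and $\psi(r)\ge(L-r)/\eta(0)$. By \ref{K1} we have $\psi(0)=L/\eta(0)$, and \ref{K4} gives $\psi(r)<\psi(0)$ for $r>0$. Being concave, $\psi$ is thus \emph{strictly decreasing}. Writing the norm in \eqref{eq:K} as a supremum over unit vectors shows that $K(P)$ is a Wulff shape,
\begin{equation}\label{eq:wulff}
K(P)=\{\xi\in\R^m:2\,\xi\cdot\nu\le\psi(|P^T\nu|)\text{ for all }|\nu|=1\}.
\end{equation}

\begin{lemma}\label{lem:w}
The function $w$ is even, concave and continuous on $\{|P|\le L\}$, and $w(P)>0$ if and only if $|P|<L$. If $w(P)=w(P')=w(\frac{P+P'}2)>0$, then $P=P'$. In particular, $\log w$ is strictly concave on $\{|P|<L\}$.
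\end{lemma}

\begin{proof}
Clearly $K(-P)=K(P)=-K(P)$. The set $\{(P,\xi):\xi\in K(P)\}$ is compact and convex, so $w$ is upper semicontinuous, and concave by \eqref{eq:BM}. By \eqref{eq:wulff}, $K(P)$ contains a ball around $0$ if $|P|<L$ and lies in a hyperplane if $|P|=L$. This gives the statement on positivity, and continuity follows.

Now let $M=(P+P')/2$ and $w(P)=w(P')=w(M)>0$. Since $K(M)\supset\frac12K(P)+\frac12K(P')$, equality holds in \eqref{eq:BM}. Homothetic symmetric bodies of equal volume coincide, so $K(P)=K(P')=K(M)=:K$. Suppose that $P\ne P'$, and choose $\xi\in\partial K$ in the range of $P-P'$. By \eqref{eq:wulff} there is a unit vector $\nu$ with
\[
0<\psi(|M^T\nu|)=2\,\xi\cdot\nu\le\min\{\psi(|P^T\nu|),\psi(|P'^T\nu|)\}.
\]
As $\psi$ is strictly decreasing, neither $P^T\nu$ nor $P'^T\nu$ is longer than their midpoint $M^T\nu$. Hence $(P-P')^T\nu=0$, and so $\xi\cdot\nu=0$, a contradiction.
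\end{proof}

Since $w$ is even and concave, we also have $w(\theta P)\ge w(P)$ for $\theta\in[0,1]$.

\subsection{Existence and Uniqueness}

We first construct extensions that are strictly short wherever they can be. The proof combines the classical argument for Kirszbraun's theorem with an averaging device familiar from the study of stretch loci, cf.~\cite{GK17}.

\begin{lemma}\label{lem:slack}
Let $m=1$ or let $\Omega$ be convex. Then there is $v_0\in\cM$ such that every point of $\cV$ has a neighborhood on which the essential supremum of $|\nabla v_0|$ is less than $L$. In case \ref{cb} of Theorem~\ref{thm:main} this can be achieved at every point of $\clO\setminus\Sigma$, where $\Sigma$ is the segment $[p,q]$.
\end{lemma}

\begin{proof}
It suffices to find, for each point $z$ in question, an element of $\cM$ that is constant near $z$. Countably many of these neighborhoods cover all the points, and with the corresponding functions $v_k$ we set $v_0=\sum_{k\ge1}2^{-k}v_k$.

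Let $z\notin\cO$, and suppose that some $y\in\R^m$ satisfies
\begin{equation}\label{eq:slack}
|y-g(x)|<L\,d_\Omega(x,z)\qquad\text{for all }x\in\cO\setminus\{z\}.
\end{equation}
By compactness of $\cO$, the map that equals $g$ on $\cO$ and $y$ on a small neighborhood of $z$ is $L$-Lipschitz for $d_\Omega$. McShane's theorem (if $m=1$) or Kirszbraun's theorem (if $\Omega$ is convex) extends it to $\clO$ with the same constant. If $z\in\cV$, there are $u,v\in\cM$ with $u(z)\ne v(z)$, and $y=(u(z)+v(z))/2$ satisfies \eqref{eq:slack}. This proves the first claim.

In case \ref{cb} the same construction works for $z\in\cO\setminus\{p,q\}$ with $y=g(z)$. For $z\notin\cO\cup\Sigma$ let $y$ minimize $\max_{x\in\cO}|y-g(x)|/|z-x|$, and suppose that the minimum is at least $L$. By optimality, $y=\sum_i\alpha_ig(x_i)$ is a convex combination with $\alpha_i>0$, where the distinct points $x_i\in\cO$ attain the maximum. With $g_i:=g(x_i)$ we get
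\begin{align*}
0&=\sum_{i,j}\alpha_i\alpha_j\big(|g_i-y|^2+|g_j-y|^2-|g_i-g_j|^2\big)\\
&\ge L^2\sum_{i,j}\alpha_i\alpha_j\big(|x_i-z|^2+|x_j-z|^2-|x_i-x_j|^2\big)=2L^2\Big|\sum_i\alpha_ix_i-z\Big|^2 .
\end{align*}
So $z=\sum_i\alpha_ix_i$, and $|g_i-g_j|=L|x_i-x_j|$ for all $i,j$. This forces $z\in\cO\cup\Sigma$, a contradiction. Hence $y$ satisfies \eqref{eq:slack}.
\end{proof}

\begin{theorem}[Existence and Uniqueness]\label{thm:wellposed}
An entropic extension exists. It is unique provided that
\begin{equation}\label{eq:S}
\text{some }v_0\in\cM\text{ satisfies }|\nabla v_0|<L\text{ almost everywhere in }\cV .
\end{equation}
This condition holds if $m=1$, if $\Omega$ is convex, or if $L>L_*$. It also holds if $\cH\not\equiv-\infty$ on $\cM$, and then the entropic extension is the unique maximizer of $\cH$.
\end{theorem}

\begin{proof}
\textbf{Existence.} For $\sigma>0$ let $u_\sigma$ maximize the concave functional $\int\log(w(\nabla u)+\sigma)\dd\mu$ over the weakly$^*$ compact set $\cM$. We compare with $(1-\alpha)u_\sigma+\alpha v$, use the concavity of $w$, and let $\alpha\downarrow0$. This gives
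\[
\int_\Omega\frac{w(\nabla v)+\sigma}{w(\nabla u_\sigma)+\sigma}\dd\mu\le1\qquad\text{for all }v\in\cM .
\]
The integrand equals $1$ almost everywhere outside $\cV$. Hence for $\tau\ge\sigma$ the function $u=u_\sigma$ satisfies
\begin{equation}\label{eq:entropictau}
\int_\cV\frac{w(\nabla v)}{w(\nabla u)+\tau}\dd\mu\le\mu(\cV)\qquad\text{for all }v\in\cM .
\end{equation}
This integrand is convex in $\nabla u$. So any weak$^*$ cluster point $u$ of $u_\sigma$ as $\sigma\downarrow0$ satisfies \eqref{eq:entropictau} for all $\tau>0$. By monotone convergence this is equivalent to \eqref{eq:entropic}.

\textbf{Uniqueness.} Let $u_1,u_2$ be entropic extensions and $w_i:=w(\nabla u_i)$. Testing \eqref{eq:entropic} with $v_0$ shows that $w_i>0$ almost everywhere in $\cV$. Testing each extension with the other one and adding gives
\[
\int_\cV\Big(\frac{w_1}{w_2}+\frac{w_2}{w_1}-2\Big)\dd\mu\le0,
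\]
so $w_1=w_2$ almost everywhere in $\cV$. For $v=(u_1+u_2)/2$ concavity gives $w(\nabla v)\ge w_1$ there, and \eqref{eq:entropic} forces equality. By Lemma~\ref{lem:w}, $\nabla u_1=\nabla u_2$ almost everywhere in $\cV$, and hence in $\Omega$. As $\Omega$ is connected and $u_1=u_2$ on $\cO$, we get $u_1=u_2$.

Condition \eqref{eq:S} follows from Lemma~\ref{lem:slack} in the first two cases and is obvious in the other two. If $\cH(v)>-\infty$, then \eqref{eq:entropic} and $\log s\le s-1$ give $\cH(v)\le\cH(u)$. The maximizer is unique because $\log w$ is strictly concave.
\end{proof}

In particular, for convex $\Omega$, constant $\rho$ and $L=L_*$, the theorem singles out one Kirszbraun extension of any Lipschitz map $g:\cO\to\R^m$. We note that under \eqref{eq:S} the definition localizes: if $v\in\cM$ agrees with the entropic extension $u$ outside a Borel set $U\subset\cV$, then
\begin{equation}\label{eq:local}
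\int_U\frac{w(\nabla v)}{w(\nabla u)}\dd\mu\le\mu(U).
\end{equation}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $m=1$, and let $u_1,u_2$ be the entropic extensions of labels on closed sets $\cO^1,\cO^2$, for the same $L$ and $\rho$. Then $\max_{\clO}(u_1-u_2)=\max_{\cO^1\cup\cO^2}(u_1-u_2)$.
\end{lemma}

\begin{proof}
Let $\delta$ be the right-hand side and $U=\{u_1>u_2+\delta\}$. The functions $v_1=\min\{u_1,u_2+\delta\}$ and $v_2=\max\{u_2,u_1-\delta\}$ are admissible for the first and the second problem, and $v_i\ne u_i$ exactly on $U$. So \eqref{eq:local} applies to $u_i$ with the test functions $v_i$ and $(u_i+v_i)/2$. On $U$ we have $\nabla v_1=\nabla u_2$ and $\nabla v_2=\nabla u_1$. The uniqueness argument above, with $U$ in place of $\cV$, gives $\nabla u_1=\nabla u_2$ almost everywhere in $U$. Thus $(u_1-u_2-\delta)_+$ is constant, and it vanishes on $\cO^1$.
\end{proof}

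\section{Discrete to Continuum Convergence}\label{sec:convergence}

\subsection{Containers and Boxes}

We compare $\cM_n$ with two kinds of product sets: a small number of containers which cover it, and boxes which are inscribed in it.

Choose integers $k_n\to\infty$ so slowly that \eqref{eq:equi} holds with $k=k_n$ and
\begin{equation}\label{eq:kn}
k_nr_n=o(s_n),\qquad k_n^{d+m}=o(ns_n^d).
\end{equation}
The half-open cubes of the grid $(s_n/k_n)\Z^d$ are called \emph{cells}, and $Q_n(x)$ is the cell that contains $x$. A cell is \emph{occupied} if it meets $\Omega_n$. For large $n$ all cells contained in $\Omega$ are occupied. If the functions $f_n$ are uniformly bounded and constant on cells, then
\begin{equation}\label{eq:sums}
\frac1n\sum_{x\in\Omega_n}f_n(x)=\int_\Omega f_n\dd\mu+o(1).
\end{equation}

\begin{definition}[Container]
For $\bu\in\cM_n$ and an occupied cell $Q$, let $A_Q\subset\R^m$ be the convex hull of all closed cubes of the grid $(s_n/k_n)\Z^m$ that meet $\bu(Q\cap\Omega_n)$. The \emph{container} of $\bu$ is $A(\bu):=\prod_{x\in\Omega_n}A_x$, where $A_x:=A_{Q_n(x)}$. Its \emph{width} is the function that equals $\vol(A_Q)^{1/m}/s_n$ on each occupied cell $Q$ and $1$ on the other cells.
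\end{definition}

\begin{lemma}\label{lem:count}
All sets $A_Q$ have diameter at most $Cs_n$, and the number of different containers is $e^{o(n)}$.
\end{lemma}

\begin{proof}
Fix $t>0$ with $\eta(t)>0$. The values of $\bu\in\cM_n$ at two vertices within distance $ts_n$ differ by at most $L_ns_n/\eta(t)$, which gives the first claim. By Lemma~\ref{lem:graph}(i) we can list the occupied cells so that the first one contains a labeled vertex, and each later one contains a vertex within $ts_n$ of a vertex in an earlier cell. Once the earlier sets are known, $A_Q$ is confined to a known ball of radius $Cs_n$. This leaves at most $2^{Ck_n^m}$ choices. There are at most $C(k_n/s_n)^d$ occupied cells, and \eqref{eq:kn} concludes the proof.
\end{proof}

\begin{lemma}[limsup inequality]\label{lem:limsup}
Suppose that, along a subsequence, $\bu_n\in\cM_n$ and $\|\bu_n-u\|_n\to0$ for some $u\in\cM$, and that the widths $a_n$ of $A(\bu_n)$ converge to $a$ weakly$^*$ in $L^\infty(\Omega)$. Then $a\le w(\nabla u)$ almost everywhere.
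\end{lemma}

\begin{proof}
Fix $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$ and $\int\phi\dd x=1$, and put $P:=\int\phi\,\nabla u\dd x$. Near the support of $\phi$ all cells are occupied. There we define, for unit vectors $\nu$,
\[
h_n(x,\nu):=\max\{\xi\cdot\nu:\xi\in A_{Q_n(x)}\},
\]
which converges uniformly to $u(x)\cdot\nu$. Let $\eta(t)>0$ and $|z|<t$. For large $n$, every vertex in $Q_n(x+s_nz)$ is within $ts_n$ of every vertex in $Q_n(x)$. Therefore
\[
h_n(x+s_nz,\nu)+h_n(x,-\nu)\le s_n\Big(\frac{L_n}{\eta(t)}+\frac{2\sqrt m}{k_n}\Big).
\]
We multiply by $\phi(x)/s_n$, integrate, and move the shift onto $\phi$:
\begin{align}
\int\phi\,\frac{h_n(x,\nu)+h_n(x,-\nu)}{s_n}\dd x
&\le\frac L{\eta(t)}+\int\frac{\phi(x)-\phi(x-s_nz)}{s_n}\,h_n(x,\nu)\dd x+o(1)\notag\\
&=\frac L{\eta(t)}-\nu\cdot Pz+o(1).\label{eq:support}
\end{align}
The left-hand side is twice the support function, in direction $\nu$, of the convex body
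\[
Z_n:=\sum_Q\Big(\int_Q\phi\dd x\Big)\frac{A_Q-A_Q}{2s_n}.
\]
These bodies are uniformly bounded. By Blaschke's selection theorem a subsequence converges in the Hausdorff distance to a compact convex set $Z$, and the volumes converge as well. Passing to the limit in \eqref{eq:support} and optimizing over $z$ and $t$, we find $2\,\xi\cdot\nu\le\psi(|P^T\nu|)$ for all $\xi\in Z$ and all $\nu$. Thus $Z\subset K(P)$ by \eqref{eq:wulff}. On the other hand, \eqref{eq:BM} gives $\int\phi\,a_n\dd x\le\vol(Z_n)^{1/m}$. Hence
\[
\int\phi\,a\dd x\le w\Big(\int\phi\,\nabla u\dd x\Big).
\]
We let $\phi$ concentrate at a Lebesgue point of $a$ and $\nabla u$ and use the continuity of $w$.
\end{proof}

For the opposite bound, let $\bv_n:\Omega_n\to\R^m$ satisfy $E_n(\bv_n)\le L_n$. The \emph{box around} $\bv_n$ is the product of the compact convex sets
\begin{equation}\label{eq:box}
B_x:=\bv_n(x)+\big\{\xi\in\R^m:\big|2\xi\pm(\bv_n(y)-\bv_n(x))\big|\le L_n\ell_n(x,y)\text{ for all }y\in\Omega_n\big\},
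\end{equation}
where both signs are required. Its width is $b_n(x):=\vol(B_x)^{1/m}/s_n$. Each $B_x$ contains $\bv_n(x)$, and the choice $y=x$ shows that its diameter is at most $Cs_n$.

\begin{lemma}[liminf inequality]\label{lem:liminf}
Every $\bb\in\prod_xB_x$ satisfies $E_n(\bb)\le L_n$. Suppose that $v$ is differentiable at $x_0\in\Omega$ with $|\nabla v(x_0)|\le L$, and that for large $n$ we have $\bv_n=v$ at all vertices in a fixed neighborhood of $x_0$. Then
\[
\liminf_{n\to\infty}\ \min_{x\in\Omega_n\cap Q_n(x_0)}b_n(x)\ge w(\nabla v(x_0)).
\]
\end{lemma}

\begin{proof}
Write $\bb(x)=\bv_n(x)+\xi_x$ and $\Delta=\bv_n(y)-\bv_n(x)$. The first claim follows from
\[
\bb(y)-\bb(x)=\tfrac12(\Delta+2\xi_y)+\tfrac12(\Delta-2\xi_x).
\]
For the second claim let $P=\nabla v(x_0)$. We may assume $|P|<L$. If $x\in Q_n(x_0)$ and $y=x+s_nz$ are vertices with $|z|\le r_\eta$, then $\Delta=s_n(Pz+o(1))$ uniformly. For $\kappa\in(0,1)$ and $\xi\in K(P)$ we have
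\[
\eta(|z|)\,|2\kappa\xi\pm Pz|\le\kappa\,\eta(|z|)|2\xi\pm Pz|+(1-\kappa)\,\eta(|z|)|Pz|\le\kappa L+(1-\kappa)|P|<L .
\]
Hence $B_x\supset\bv_n(x)+\kappa s_nK(P)$ for all these $x$ and large $n$. Now let $\kappa\uparrow1$.
\end{proof}

\subsection{Volume Asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $S_n:=\{\bu\in\cM_n:\|\bu-u\|_n\le\delta\}$, and let $I_n$ be the quantity whose limit is to be found. Since $\cO$ is closed and $\mu(\cO)=0$, \eqref{eq:sums} gives $\#\cO_n=o(n)$.

\textbf{Lower bound.} First let $v\in\cM$ satisfy $\|\nabla v\|_{L^\infty}<L$ and $\|v-u\|_{L^\infty}<\delta$. Such functions exist, since we can move $u$ slightly towards an element of $\cM(L_*)$. By Lemma~\ref{lem:graph}(iii), $L_n-E_n(R_nv)$ is bounded away from zero, and hence so is the width $b_n$ of the box around $R_nv$. If we replace $B_x$ by $\{g(x)\}$ for $x\in\cO_n$, this box is contained in $S_n$. Lemma~\ref{lem:liminf} applies at almost every point. Using \eqref{eq:sums} for the cellwise minimum of $\log b_n$, and then Fatou's lemma, we obtain
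\[
\liminf_{n\to\infty}I_n\ge\liminf_{n\to\infty}\frac1n\sum_{x\in\Omega_n\setminus\cO_n}\log b_n(x)\ge\cH(v).
\]
If $v'\in\cM$ only satisfies $\|v'-u\|_{L^\infty}\le\delta$, we apply this to $(1-\eps)v'+\eps v$, whose entropy is at least $\cH(v')+\log(1-\eps)$. So $\liminf I_n\ge\cH(v')$.

\textbf{Upper bound.} Choose $\bu_n\in S_n$ whose container has the largest volume in the unlabeled coordinates, and let $a_n$ be its width. We pass to a subsequence that realizes $\limsup I_n$, along which $\bu_n$ converges to some $v\in\cM$ and $a_n$ converges weakly$^*$. Then $\|v-u\|_{L^\infty}\le\delta$. By Lemma~\ref{lem:count} and \eqref{eq:sums}, for every $\tau>0$,
\[
I_n\le\frac1n\sum_{x\in\Omega_n\setminus\cO_n}\log a_n(x)+o(1)\le\int_\Omega\log(a_n+\tau)\dd\mu+o(1).
\]
Concavity and Lemma~\ref{lem:limsup} yield $\limsup I_n\le\int\log(w(\nabla v)+\tau)\dd\mu$. Letting $\tau\downarrow0$ gives $\limsup I_n\le\cH(v)$, which also shows that the maximum is attained.
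\end{proof}

\subsection{Convergence of Typical Minimizers}

We now return to general $L\ge L_*$. We call $u\in\cM$ a \emph{likely limit} if, along a subsequence, there are $\bu_n\in\cM_n$ with
\begin{equation}\label{eq:likely}
\|\bu_n-u\|_n\to0,\qquad\PP_n\big(A(\bu_n)\cap\cM_n\big)\ge e^{-o(n)}.
\end{equation}
The next lemma is the core of the proof. It uses no information on the volume of $\cM_n$.

\begin{lemma}\label{lem:key}
Let $u$ be a likely limit. Let $E_n(\bv_n)\le L_n$, let $b_n$ be the width of the box around $\bv_n$, and let $\beta:\Omega\to[0,\infty)$ be bounded and measurable with
\[
\liminf_{n\to\infty}\ \min_{\Omega_n\cap Q_n(x)}b_n\ge\beta(x)\qquad\text{for almost every }x\in\Omega .
\]
Assume one of the following:
\begin{enumerate}[label=\upshape(\roman*)]
\item $\bv_n\in\cM_n$, $\mu(\cO)=0$, and $U=\Omega$;
\item $m=1$, $\bv_n=v|_{\Omega_n}$ for some $v\in C(\clO)$ with $v<g$ on $\cO$ and $\mu(\{v=u\})=0$, and $U=\{v>u\}$.
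\end{enumerate}
Then
\[
\int_U\frac{\beta}{w(\nabla u)+\tau}\dd\mu\le\mu(U)\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\begin{proof}
Let $\bu_n$ be as in \eqref{eq:likely}, with container $\prod_xA_x$ and width $a_n$. Along a further subsequence $a_n\rightharpoonup^*a$, and $a\le w(\nabla u)$ by Lemma~\ref{lem:limsup}. Fix $\alpha\in(0,1)$. In each case we define a map $T$ and factors $\lambda_n(x)\ge1-\alpha$ with three properties:
\begin{itemize}
\item if $\bu\in A(\bu_n)\cap\cM_n$ and $\bb\in\prod_xB_x$, then $x\mapsto T(\bu(x),\bb(x))$ lies in $\cM_n$;
\item inequality \eqref{eq:expansion} holds with $\lambda=\lambda_n$;
\item $\lambda_n(x)\le1$ for $x\notin\cV_n$.
\end{itemize}

\textbf{Case (i).} For $x\in\cO_n$ we replace $B_x$ by $\{g(x)\}$ and $b_n(x)$ by $0$. As $\mu(\cO)=0$, the hypothesis on $\beta$ is unaffected. Now $\prod_xB_x\subset\cM_n$, so $B_x$ is a point for every $x\notin\cV_n$. We put
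\[
T(y,b):=(1-\alpha)y+\alpha b,\qquad\lambda_n(x):=1-\alpha+\alpha\,\frac{b_n(x)}{a_n(x)}.
\]
The first property holds by convexity of $\cM_n$, and the third because $b_n=0$ outside $\cV_n$. The second follows from \eqref{eq:BM}, since $\vol(Y)^{1/m}\le s_na_n(x)$ for $Y\subset A_x$.

\textbf{Case (ii).} We put $T(y,b):=\max\{y,(1-\alpha)y+\alpha b\}$ and
\[
\lambda_n(x):=\begin{cases}
1-\alpha+\alpha\,b_n(x)/a_n(x)&\text{if }\min B_x>\max A_x,\\
1&\text{if }\max B_x<\min A_x,\\
1-\alpha&\text{otherwise.}
\end{cases}
\]
In the first line $T$ acts on $A_x\times B_x$ as in Case (i), and in the second line $T(y,b)=y$. In the third line we use that $T(\cdot,b)$ is increasing with slope at least $1-\alpha$. This proves \eqref{eq:expansion}. The bound $E_n\le L_n$ is preserved under convex combinations and maxima. Since $v<g$ on $\cO$, all labeled vertices belong to the second line for large $n$, so the labels are preserved as well. This is the first property. In the first line $T$ changes the value of $\bu_n$ at $x$, so $x\in\cV_n$, which gives the third property. We also note that for fixed $x$ and large $n$, all vertices in $Q_n(x)$ belong to the first line if $v(x)>u(x)$, and to the second line if $v(x)<u(x)$.

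In both cases we apply Lemma~\ref{lem:expansion} with $V=\cV_n$ and $S=A(\bu_n)\cap\cM_n$. The expanded set lies in $\cM_n$, so Lemma~\ref{lem:hull} gives
\[
\PP_n(S)\prod_{x\in\Omega_n}\lambda_n(x)^m\le\PP_n(S)\prod_{x\in\cV_n}\lambda_n(x)^m\le1 .
\]
By \eqref{eq:likely} we conclude that
\begin{equation}\label{eq:sumlog}
\frac1n\sum_{x\in\Omega_n}\log\lambda_n(x)\le o(1).
\end{equation}

It remains to pass to the limit. For $a',b'\ge0$ let
\[
F(a',b'):=\log\Big(1-\alpha+\frac{\alpha\,b'}{a'+\tau}\Big).
\]
This function is convex and non-increasing in $a'$. It is non-decreasing and Lipschitz in $b'$, uniformly in $a'$. On an occupied cell let $f_n$ be the minimum of $\log\lambda_n$ over its vertices, truncated from above at $\max\{0,F(0,\sup\beta)\}$, and let $f_n=0$ on the other cells. The functions $f_n$ are uniformly bounded, and by construction
\[
\liminf_{n\to\infty}\big(f_n-1_U\,F(a_n,\beta)\big)\ge0\qquad\text{almost everywhere in }\Omega .
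\]
From \eqref{eq:sumlog}, \eqref{eq:sums}, Fatou's lemma and weak$^*$ lower semicontinuity we obtain
\[
0\ge\liminf_{n\to\infty}\int_\Omega f_n\dd\mu\ge\liminf_{n\to\infty}\int_UF(a_n,\beta)\dd\mu\ge\int_UF(a,\beta)\dd\mu\ge\int_UF(w(\nabla u),\beta)\dd\mu .
\]
Dividing by $\alpha$ and letting $\alpha\downarrow0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:likely}
In each case of Theorem~\ref{thm:main}, every likely limit $u$ is an entropic extension.
\end{lemma}

\begin{proof}
Fix $v\in\cM$ and $\tau>0$.

\textbf{Case \ref{ca}.} Let $\theta\in(0,1)$, $\delta>(1-\theta)\|v\|_{L^\infty}$ and $\tilde v:=\theta v-\delta$. Then $\tilde v<v$ everywhere, and $E_n(\tilde v)\le L_n$ for large $n$. For all but countably many $\delta$ we have $\mu(\{\tilde v=u\})=0$. Since $w(\nabla\tilde v)\ge w(\nabla v)$, Lemmas~\ref{lem:liminf} and~\ref{lem:key}(ii) give
\[
\int_{\{\tilde v>u\}}\Big(\frac{w(\nabla v)}{w(\nabla u)+\tau}-1\Big)\dd\mu\le0 .
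\]
As $\theta\to1$ and $\delta\to0$, the indicator function of $\{\tilde v>u\}$ converges pointwise to that of $\{v>u\}$. So the inequality holds on $\{v>u\}$. Changing all signs, it holds on $\{v<u\}$. On $\{v=u\}$ the integrand is almost everywhere negative. This proves \eqref{eq:entropictau}, and hence \eqref{eq:entropic}.

In the other two cases we will show that
\begin{equation}\label{eq:global}
\int_\Omega\frac{w(\nabla v)}{w(\nabla u)+\tau}\dd\mu\le1 .
\end{equation}
This suffices. Indeed, in both cases some $v_0\in\cM$ has $|\nabla v_0|<L$ almost everywhere, in case \ref{cb} by Lemma~\ref{lem:slack} and $d\ge2$. Letting $\tau\downarrow0$ with $v=v_0$ shows that $w(\nabla u)>0$ almost everywhere. Then $w(\nabla v)/w(\nabla u)=1$ almost everywhere outside $\cV$, and \eqref{eq:entropic} follows. We also note that \eqref{eq:global} is preserved under almost everywhere convergence of $\nabla v$.

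\textbf{Case \ref{cc}.} If $L=L_*$, then $R_nv\in\cM_n$ because $L_n\ge L_n^+$. If $L>L_*$, we may assume $\|\nabla v\|_{L^\infty}<L$ by approximation, and then $R_nv\in\cM_n$ by Lemma~\ref{lem:graph}(iii). Now Lemmas~\ref{lem:liminf} and~\ref{lem:key}(i), with $\bv_n=R_nv$ and $\beta=w(\nabla v)$, give \eqref{eq:global}.

\textbf{Case \ref{cb}.} Here $R_nv$ need not lie in $\cM_n$. We make $v$ scalar near the segment $\Sigma=[p,q]$ and truncate it there. After a rigid motion of $\R^m$ we have $g(p)=0$ and $g(q)=L|p-q|e_1$. We write $y=(y^1,y')\in\R\times\R^{m-1}$. Every element of $\cM$ maps $\Sigma$ affinely onto $[g(p),g(q)]$. So $v'=0$ on $\Sigma$, and $\Sigma$ contains no labeled point except $p$ and $q$.

Replacing $v$ by $(1-\eps)v+\eps v_0$, with $v_0$ from Lemma~\ref{lem:slack}, we may assume that $|\nabla v|$ is bounded away from $L$ on compact subsets of $\clO\setminus\Sigma$. Considering the segments from $x$ to $q$ and to $p$, we then get
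\begin{equation}\label{eq:cones}
c^-(x):=L|p-q|-L|x-q|<v^1(x)<L|x-p|=:c^+(x)\qquad\text{for }x\in\clO\setminus\Sigma .
\end{equation}
The map $\Pi_\delta(y):=(y^1,(1-\delta/|y'|)_+\,y')$ is $1$-Lipschitz and moves points by at most $\delta$. For $z\in\cO\setminus\{p,q\}$ fix smooth cut-off functions $\chi_z$ with $\chi_z(z)=1$, whose supports are disjoint from each other and from $\Sigma$. For $\theta\in(0,1)$ let
\[
\tilde v:=\theta\,\Pi_\delta\circ v+\sum_{z\in\cO\setminus\{p,q\}}\chi_z\,\big(g(z)-\theta\,\Pi_\delta(g(z))\big),\qquad G:=\{c^-<\tilde v^1<c^+\}.
\]
Then $\tilde v=g$ on $\cO\setminus\{p,q\}$, and $\|\nabla\tilde v\|_{L^\infty}<L$ if $\delta$ and $1-\theta$ are small. Given $\delta$, choose $\gamma>0$ such that $|v'|\le\delta$ and all $\chi_z$ vanish within distance $2\gamma$ of $\Sigma$. There $\tilde v'=0$. As $\theta\uparrow1$ we have $\tilde v^1\to v^1$ uniformly. By \eqref{eq:cones} we may therefore assume that $G$ contains all points of $\clO$ at distance at least $\gamma$ from $\Sigma$. Now put
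\begin{gather*}
c_n^-:=\max_{z\in\{p,q\}}\big(g^1(z)-L_nd_n(\cdot,z)\big),\qquad c_n^+:=\min_{z\in\{p,q\}}\big(g^1(z)+L_nd_n(\cdot,z)\big),\\
\bv_n:=\big(\min\{\max\{\tilde v^1,c_n^-\},c_n^+\},\ \tilde v'\big).
\end{gather*}
We have $E_n(c_n^\pm)\le L_n$, and $c_n^\pm=g^1$ on $\{p,q\}$ because $\cM_n\ne\emptyset$. Moreover $c_n^\pm\to c^\pm$ uniformly by Lemma~\ref{lem:graph}(i). So $\bv_n=\tilde v$ on any given compact subset of $G$ for large $n$, and $\bv_n=g$ on $\cO$. For large $n$, each edge has either both ends at distance at least $\gamma$ from $\Sigma$, or both ends at distance less than $2\gamma$. In the first case $\bv_n=\tilde v$ at both ends. In the second case $\bv_n'=0$ at both ends, and $E_n(\bv_n^1)\le L_n$. Hence $\bv_n\in\cM_n$. Lemmas~\ref{lem:liminf} and~\ref{lem:key}(i) yield
\[
\int_G\frac{w(\nabla\tilde v)}{w(\nabla u)+\tau}\dd\mu\le1 .
\]
We let $\theta\uparrow1$, so that $1_G\to1$ outside the null set $\Sigma$, and then $\delta\downarrow0$. Since $\nabla v'=0$ almost everywhere on $\{v'=0\}$, we have $\nabla(\Pi_\delta\circ v)\to\nabla v$ almost everywhere. This proves \eqref{eq:global}.
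\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:S} holds in all three cases, so $u_\rho$ exists and is unique by Theorem~\ref{thm:wellposed}. Suppose that \eqref{eq:conc} fails for some $\eps>0$ and every $c>0$. Then, along a subsequence, the set $\{\bu\in\cM_n:\|\bu-u_\rho\|_n>\eps\}$ has probability at least $e^{-o(n)}$. This set is covered by the containers of its elements. By Lemma~\ref{lem:count}, one of these elements, say $\bu_n$, satisfies $\PP_n(A(\bu_n)\cap\cM_n)\ge e^{-o(n)}$. By Lemma~\ref{lem:graph}(ii) a further subsequence converges to some $u\in\cM$. This $u$ is a likely limit with $\|u-u_\rho\|_{L^\infty}\ge\eps$, contradicting Lemma~\ref{lem:likely}. The statement on barycenters follows because the sets $\cM_n$ are uniformly bounded.
\end{proof}

\begin{remark}[A deterministic selection]
Let $m=1$, $L>L_*$ and $\mu(\cO)=0$. Then the limit can be computed without sampling. Consider the convex program of maximizing $\sum_{x\notin\cO_n}\log(\bu^+(x)-\bu^-(x))$ subject to
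\[
\bu^+(x)-\bu^-(y)\le L_n\ell_n(x,y)\quad\text{for all }x,y\in\Omega_n,\qquad\bu^\pm=g\text{ on }\cO_n .
\]
The box between optimal $\bu^-$ and $\bu^+$ lies in $\cM_n$ and has sides of length $O(s_n)$. By the proof of Theorem~\ref{thm:volume} its probability is $e^{-o(n)}$. Hence \eqref{eq:conc} shows that $\bu^\pm$ converge uniformly to $u_\rho$.
\end{remark}

\begin{remark}[The role of \ref{K4}]
If \ref{K4} fails, then $\psi$ is constant near $0$, and entropic extensions need not be unique. Theorem~\ref{thm:volume} and Lemma~\ref{lem:likely} do not use \ref{K4}. For every kernel admitted in \cite{RB}, the bound \eqref{eq:conc} therefore still holds for the distance to the set of entropic extensions.
\end{remark}

\section{Application to the Data Density}\label{sec:density}

Throughout this section $m=1$.

\subsection{Low-Density Separation}

\begin{example}
Let $\eta=1_{[0,1]}$, $\Omega=(-1,1)$ and $L>1$, and give the points $-1,0,1$ the labels $-L,0,1$. Then $L_*=L$, $\cV=(0,1)$, and $\cH\equiv-\infty$ on $\cM$. We claim that typical exact minimizers converge to the function $u\in\cM$ with
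\[
u'=(L-\lambda\rho)_+\quad\text{on }(0,1),
\]
where $\lambda>0$ is fixed by $\int_0^1u'\dd x=1$. Indeed, $\rho/w(u')=\max\{\rho/L,1/\lambda\}$ is at least $1/\lambda$, with equality where $u'>0$. So every $v\in\cM$ satisfies
\[
\int_0^1\Big(\frac{w(v')}{w(u')}-1\Big)\dd\mu=\int_0^1\big(u'-|v'|\big)\frac{\rho}{w(u')}\dd x\le\frac1\lambda\int_0^1\big(u'-|v'|\big)\dd x\le0 .
\]
The limit is constant on every subinterval of $(0,1)$ on which $\rho\ge L/\lambda$, and it is steepest where the density is smallest. The infinity harmonic extension is affine on $(0,1)$ for every $\rho$.
\end{example}

\begin{example}
A similar effect occurs in every dimension. Let $\eta=1_{[0,1]}$, and suppose that some $v\in\cM$ is locally constant on an open set $\mathcal C\subset\Omega$ of clusters, with $J:=-\int_\Omega\log(1-|\nabla v|/L)\dd x<\infty$. If $\rho\le\eps$ outside $\mathcal C$, then $\cH(u_\rho)\ge\cH(v)\ge\log L-\eps J$. Since $s\le-\log(1-s)$, it follows that $\int_\Omega|\nabla u_\rho|\,\rho\dd x\le\eps LJ$.
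\end{example}

\subsection{Recovery of the Density}

The density can be read off from the extension of affine labels whose slope is almost extremal. Let $W$ be an open cube with axis-parallel edges and $\overline W\subset\Omega$. For $x\in W$ let $\bar\rho(x)$ be the mean of $\rho$ over the chord of $W$ through $x$ in direction $e_1$.

\begin{lemma}\label{lem:recover}
For $\theta\in(0,1)$ let $u_\theta$ be the entropic extension, with $L=1$, of the labels $\theta x_1$ on $\cO=\partial W$. Then, as $\theta\uparrow1$,
\[
h_\theta:=\frac{1-\partial_1u_\theta}{1-\theta}\longrightarrow h:=\frac\rho{\bar\rho}\qquad\text{in measure on }W .
\]
\end{lemma}

\begin{proof}
Both $h_\theta$ and $h$ are non-negative and have mean $1$ on almost every chord. Hence $X_\theta:=h_\theta/h$ satisfies
\begin{equation}\label{eq:mean}
\int_WX_\theta\dd\mu=\int_W\bar\rho\,h_\theta\dd x=\mu(W).
\end{equation}
Let $c_0:=\lim_{r\uparrow1}\psi(r)/(1-r)\in(0,\infty)$. Concavity gives $\psi(r)\le c_0(1-r)$, and so $w(\nabla u_\theta)\le c_0(1-\theta)h_\theta$.

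Let $f\in C_c^\infty(W)$ be such that $\zeta:=1+\partial_1f>0$. Define $v:=\theta x_1-(1-\theta)f$ in $W$ and $v:=u_\theta$ outside. In $W$ we have $|\nabla v|=1-(1-\theta)\zeta+O((1-\theta)^2)$. So $v$ is admissible for $\theta$ close to $1$, and $w(\nabla v)=(1+o(1))\,c_0(1-\theta)\zeta$ uniformly in $W$. As $W\subset\cV$, inequality \eqref{eq:local} yields
\begin{equation}\label{eq:zeta}
\limsup_{\theta\uparrow1}\int_W\frac\zeta{h_\theta}\dd\mu\le\mu(W).
\end{equation}
Such functions $\zeta$ approximate $h$ in $L^1(W)$. To see this, center $W$ at the origin and let $f_0$ be the primitive of $(h-1)1_W$ in the variable $x_1$ that vanishes outside $W$. Then take for $f$ a mollification of $\kappa^2f_0(\cdot/\kappa)$, with $\kappa<1$ close to $1$. For any $\eps\in(0,1)$ we can thus arrange that $\zeta\ge(1-\eps)h$ outside a set of $\mu$-measure at most $\eps$. Then
\[
\int_W\min\{3,1/X_\theta\}\dd\mu\le3\eps+\frac1{1-\eps}\int_W\frac\zeta{h_\theta}\dd\mu .
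\]
Together with \eqref{eq:mean} and \eqref{eq:zeta} this gives
\[
\limsup_{\theta\uparrow1}\int_W\big(X_\theta+\min\{3,1/X_\theta\}-2\big)\dd\mu\le0 .
\]
The function $X+\min\{3,1/X\}-2$ is non-negative on $[0,\infty)$, and it is bounded away from zero outside every neighborhood of $X=1$. So $X_\theta\to1$ in $\mu$-measure, and hence in Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We first show that the function $u_\theta$ of Lemma~\ref{lem:recover} is the same for $\rho_1$ and $\rho_2$. Take finite sets $\cO^k\subset\partial W$ with $d_H(\cO^k,\partial W)\to0$, and points $z_k\in\Omega\setminus\cO^k$ with $\dist(z_k,\cO^k)\to0$. Label the set $\cO^k\cup\{z_k\}$ by
\[
g_k(x):=\min_{y\in\cO^k}\big(\theta y_1+d_\Omega(x,y)\big).
\]
Then $g_k=\theta x_1$ on $\cO^k$, and the label at $z_k$ makes the optimal constant $L_*$ equal to $1$. For either density, the entropic extension $u^k$ of these labels agrees with $u_\theta$ on $\cO^k$. Both functions are $1$-Lipschitz for $d_\Omega$, so they differ by $o(1)$ on $\partial W\cup\{z_k\}$. Lemma~\ref{lem:comparison} gives $u^k\to u_\theta$ uniformly. By assumption $u^k$ is the same for both densities, and therefore so is $u_\theta$.

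Lemma~\ref{lem:recover} now gives $\rho_1/\rho_2=\bar\rho_1/\bar\rho_2$ almost everywhere in $W$. So $\rho_1/\rho_2$ does not depend on $x_1$ in $W$. The same holds for the other coordinates, so $\rho_1/\rho_2$ is almost everywhere constant on $W$. Since $W$ was arbitrary, $\Omega$ is connected and both densities have integral $1$, we conclude that $\rho_1=\rho_2$.
\end{proof}

In particular, for given $\Omega$ and $\eta$, there is at most one density for which typical minimizers converge to the infinity harmonic extension for all finite sets of labels.

\section{Conclusion and Future Work}

We have shown that the non-uniqueness in Lipschitz learning disappears in the large data limit once minimizers are weighted by volume. All but an exponentially small fraction of them converge to the entropic extension of the labels. Unlike the $\Gamma$-limit and the infinity harmonic extension, this limit depends on the data density and even determines it. The result holds for all real labels, and for vector-valued labels in the cases \ref{cb} and \ref{cc} of Theorem~\ref{thm:main}.

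Several questions remain. For $m\ge2$ we do not know the typical exact minimizer when the labels are not generic or the domain is not convex. Our proofs give no rate for the distance to $u_\rho$. For kernels that violate \ref{K4}, a lower order term of the volume may select among the entropic extensions. Finally, the explicit formula for $w$ relies on the diverging degree, and it would be interesting to find the corresponding entropy on graphs of bounded degree and for data on manifolds.

\begin{thebibliography}{99}

\bibitem{BHNS20} M.~Ba\v{c}\'ak, J.~Hertrich, S.~Neumayer and G.~Steidl. Minimal Lipschitz and $\infty$-harmonic extensions of vector-valued functions on finite graphs. \emph{Inf. Inference} 9 (2020). arXiv:1903.04873.

\bibitem{BCR23} L.~Bungert, J.~Calder and T.~Roith. Uniform convergence rates for Lipschitz learning on graphs. \emph{IMA J. Numer. Anal.} 43 (2023). arXiv:2111.12370.

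\bibitem{BCR24} L.~Bungert, J.~Calder and T.~Roith. Ratio convergence rates for Euclidean first-passage percolation: applications to the graph infinity Laplacian. \emph{Ann. Appl. Probab.} 34 (2024). arXiv:2210.09023.

\bibitem{Cald19} J.~Calder. Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data. \emph{SIAM J. Math. Data Sci.} 1 (2019). arXiv:1710.10364.

\bibitem{CKP01} H.~Cohn, R.~Kenyon and J.~Propp. A variational principle for domino tilings. \emph{J. Amer. Math. Soc.} 14 (2001).

\bibitem{DSST20} M.~M.~Dunlop, D.~Slep\v{c}ev, A.~M.~Stuart and M.~Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. \emph{Appl. Comput. Harmon. Anal.} 49 (2020). arXiv:1805.09450.

\bibitem{Ala16} A.~El~Alaoui, X.~Cheng, A.~Ramdas, M.~J.~Wainwright and M.~I.~Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. \emph{Conference on Learning Theory} (2016).

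\bibitem{Gar02} R.~J.~Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39 (2002).

\bibitem{GK17} F.~Gu\'eritaud and F.~Kassel. Maximally stretched laminations on geometrically finite hyperbolic manifolds. \emph{Geom. Topol.} 21 (2017).

\bibitem{Kar10} C.~Kardaras. Num\'eraire-invariant preferences in financial modeling. \emph{Ann. Appl. Probab.} 20 (2010).

\bibitem{Kel97} F.~Kelly. Charging and rate control for elastic traffic. \emph{Eur. Trans. Telecommun.} 8 (1997).

\bibitem{KSA24} S.~Korsky, T.~Saffat and D.~Aiylam. Lipschitz functions on sparse graphs. arXiv:2401.07223.

\bibitem{KMPS} G.~Kozma, T.~Meyerovitch, R.~Peled and W.~Samotij. What does a typical metric space look like? arXiv:2104.01689.

\bibitem{Kyng15} R.~Kyng, A.~Rao, S.~Sachdeva and D.~A.~Spielman. Algorithms for Lipschitz learning on graphs. \emph{Conference on Learning Theory} (2015). arXiv:1505.00290.

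\bibitem{LT20} P.~Lammers and M.~Tassy. Macroscopic behavior of Lipschitz random surfaces. arXiv:2004.15025.

\bibitem{LP66} J.~L.~Lebowitz and O.~Penrose. Rigorous treatment of the van der Waals--Maxwell theory of the liquid-vapor transition. \emph{J. Math. Phys.} 7 (1966).

\bibitem{LeG07} E.~Le~Gruyer. On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$. \emph{NoDEA Nonlinear Differential Equations Appl.} 14 (2007).

\bibitem{RB} T.~Roith and L.~Bungert. Continuum limit of Lipschitz learning on graphs. \emph{Found. Comput. Math.} 23 (2023). arXiv:2012.03772.

\bibitem{She05} S.~Sheffield. Random surfaces. \emph{Ast\'erisque} 304 (2005). arXiv:math/0304049.

\bibitem{SS12} S.~Sheffield and C.~K.~Smart. Vector-valued optimal Lipschitz extensions. \emph{Comm. Pure Appl. Math.} 65 (2012). arXiv:1006.1741.

\bibitem{Slep19} D.~Slep\v{c}ev and M.~Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.} 51 (2019). arXiv:1707.06213.

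\end{thebibliography}

\end{document}
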